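# THE CONSISTENCY THRESHOLD OF $\mathbb L_2$-BOOSTING ON THE GENERALIZED HOEFFDING DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Champion, Chastaing, Gadat and Prieur estimate a sparse generalized Hoeffding decomposition by $\mathbb L_2$-boosting on an empirically orthogonalized dictionary. We determine when consistent estimation is possible in their model. Consider $p$ inputs, pairwise interactions and $L\le p^{O(1)}$ basis functions per input. Let $B$ bound the $\ell_1$ norm of the coefficients, and let $\lambda$ bound the eigenvalues of the pairwise Gram matrices from below. A uniformly consistent estimator exists if and only if $B^2L\log p=o(n\lambda)$. The original algorithm, stopped by a data-driven rule, reaches this threshold exactly when $B$ is bounded, and up to one logarithm otherwise. The noise needs only a finite variance, and we obtain rates of convergence. We also treat unbounded bases through a blockwise variant.

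*Key words and phrases:* $\mathbb L_2$-boosting, consistency, dependent variables, generalized ANOVA decomposition, minimax lower bound.

## 1. Introduction

A functional ANOVA expansion writes a regression function as a sum of main effects and interactions, from which sensitivity analysis reads the influence of each input. For independent inputs, this is the expansion of Hoeffding (1948). For dependent inputs, Stone (1994), Hooker (2007) and Chastaing, Gamboa and Prieur (2012) identify the terms by requiring each of them to be orthogonal to the functions of fewer of its variables. The spaces containing the terms then depend on the unknown law of the inputs.

Champion, Chastaing, Gadat and Prieur (2013), hereafter CCGP, proceed in two steps. They estimate bases of these spaces by the Gram–Schmidt method of Chastaing, Gamboa and Prieur (2013), then run the $\mathbb L_2$-boosting of Friedman (2001) on the resulting dictionary. Their main theorem assumes that $\log p=O(n^{1-\xi})$ and that the pairwise Gram determinants are at least of order $n^{-\vartheta}$. It gives consistency when $\vartheta<\xi/2$, the coefficients are bounded in $\ell_1$, and the noise has more than $4/\xi$ moments. We refer throughout to the arXiv text. The journal version, quoted here from memory, also allows an $\ell_1$ norm of order $n^\alpha$ when $4\alpha+2\vartheta<\xi$.

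More is known for a dictionary given in advance. After the consistency theorem of Bühlmann (2006), Sancetta (2016) obtained the rate $(\log p/n)^{1/8}$ for uniformly bounded regressors, and allowed an $\ell_1$ norm $o(\sqrt{n/\log p})$. Luo, Spindler and Kück (2016) give rates under exact sparsity and sparse eigenvalue conditions. Ferrere, Gamboa and Loubes (2026) do use an estimated dictionary, for additive models with a density bounded above and below. These results do not describe the effect of nearly collinear inputs on the Gram–Schmidt step. The orthogonalized functions then become harder to estimate, and they need not remain uniformly bounded even if the initial bases are.

We ask how much collinearity can be tolerated, by boosting or by any other method. Our answer is a matching pair of upper and lower bounds. In the scale of CCGP it reads as follows.

| | CCGP, Theorem 2 | This paper |
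|---|---|---|
| Bounded $\ell_1$ norm | $\vartheta<\xi/2$ | $\vartheta<\xi$, necessary for every estimator |
| $\ell_1$ norm $n^\alpha$ | not covered | $2\alpha+\vartheta<\xi$, necessary for every estimator |
| Noise moments | more than $4/\xi$ | two |
| Basis size and interaction order | $L$ fixed, $d=2$ | $L$ may grow, any fixed $d$ |
| Number of iterations | $C\log n$ | chosen from the data |
| Conclusion | consistency | polynomial rate |

Section 2 describes the procedure and Section 3 states the main results. Section 4 applies them to sensitivity indices and takes up the question of unbounded bases raised by CCGP. Section 5 lists what remains open, and the proofs are in the Appendix.

## 2. Estimation of the generalized Hoeffding decomposition

### 2.1 Notation

We observe $n$ independent copies of $(\mathbf X,Y)$, where
$$Y=f(\mathbf X)+\varepsilon,\qquad \mathbf X=(X_1,\dots,X_p).$$
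The noise is centered and independent of $\mathbf X$. Its law and the interaction order $d\ge2$ are fixed. The dimension $p\ge d$, the law $P_{\mathbf X}$, the function $f$ and the bases below may all depend on $n$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_{\mathbf X})$. Their empirical versions on $N$ observations carry the index $N$, and $P_N$ is the empirical mean.

### 2.2 The hierarchically orthogonal dictionary

For each $i$, let $1,\psi^i_1,\dots,\psi^i_L$ be orthonormal in $L^2(P_{X_i})$. For $u\subseteq\{1,\dots,p\}$ with $1\le|u|\le d$ and $l\in\{1,\dots,L\}^u$, put $\psi^u_l=\prod_{i\in u}\psi^i_{l_i}$.

Let $\Psi_u$ be the vector formed by the constant $1$ and all the $\psi^v_l$ with $\emptyset\ne v\subsetneq u$. Denote by $V_u$ the span of its entries, by $\Pi_u$ the orthogonal projection onto $V_u$, and by $A^u=\mathbb E[\Psi_u\Psi_u^{\top}]$ its Gram matrix. The hierarchically orthogonal dictionary consists of the atoms
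$$\phi^u_l=\psi^u_l-\Pi_u\psi^u_l .$$
We also list them as $\phi_1,\dots,\phi_m$, where $pL\le m\le(pL+1)^d$.

The difficulty of the problem will be measured by $\lambda_n=\min_{2\le|u|\le d}\lambda_{\min}(A^u)\le1$, through
$$\rho_n=\frac{L^{d-1}\log(pL)}{n\lambda_n},\qquad \bar\rho_n=\min\Big\{\sqrt{\rho_n},\ \rho_n\log\frac n{\log(pL)}\Big\}.\tag{2.1}$$
If $\rho_n\to0$, then $\bar\rho_n\to0$ and $\bar\rho_n/\rho_n\to\infty$.

### 2.3 The two-step procedure

The sample is cut into halves $\mathcal O_1$ and $\mathcal O_2$, of sizes $n_1$ and $n_2$. The two steps are those of CCGP.

**Step 1: empirical orthogonalization.** For $|u|=1$, set $\hat\phi^u_l=\psi^u_l$. For $|u|\ge2$, set $\hat\phi^u_l=\psi^u_l-\hat\Pi_u\psi^u_l$, where $\hat\Pi_u$ is a least squares fit in $V_u$ computed on $\mathcal O_1$.

**Step 2: $\mathbb L_2$-boosting.** Fix $\gamma>0$ and start from $G_0=0$. Let
$$c_k=\max_j|\langle Y-G_k,\hat\phi_j\rangle_{n_2}|,$$
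let $j_k$ be the first maximizer, and set
$$G_{k+1}=G_k+\gamma\langle Y-G_k,\hat\phi_{j_k}\rangle_{n_2}\,\hat\phi_{j_k}.$$

**A stopping rule.** Let $\hat\lambda_n$ be the empirical version of $\lambda_n$ on $\mathcal O_1$. Define $\tau_n^2$ as $\bar\rho_n$ with $\hat\lambda_n$ in place of $\lambda_n$, and put
$$\hat k=\min\{k\ge0:\ c_k\le\tau_n\}.$$
This rule uses neither the noise level nor the sparsity.

**A median of three runs.** To locate the threshold exactly, we also cut $\mathcal O_2$ into three parts of equal size and run Step 2 on each. We write $G_k^{\rm med}$ for the pointwise median of the three outputs.

## 3. Consistency of the estimator

### 3.1 Assumptions

**Bounded bases $(\mathbf H_b)$.** We have $|\psi^i_l|\le M$ for a constant $M$, and $\lambda_n>0$.

**Noise $(\mathbf H_\varepsilon)$.** The variance $\sigma^2=\mathbb E\varepsilon^2$ is finite.

**Sparsity $(\mathbf H_s)$.** We have $\|f\|=O(1)$, and there are $B_n\ge1$, $a_n\to0$ and $\beta\in\mathbb R^m$ such that
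$$\|\beta\|_1\le B_n,\qquad \Big\|f-\sum_j\beta_j\phi_j\Big\|\le a_n.$$

**Step size $(\mathbf H_\gamma)$.** We have $\Gamma:=\limsup_n\gamma\max_j\|\phi_j\|^2<2$.

The proof of CCGP takes $\|\phi_j\|=1$ and $\gamma\le1$, which implies $(\mathbf H_\gamma)$. In general $\|\phi_j\|\le M^{d-1}$, so any $\gamma<2M^{2-2d}$ is admissible. Some such condition is needed, since a step along an atom with $\gamma\|\hat\phi_j\|_{n_2}^2>2$ increases the empirical risk.

**Remark 1.** Let $d=2$. Apart from the eigenvalue $1$ due to the constant, the eigenvalues of $A^{\{i,j\}}$ are $1\pm s_l$, where the $s_l\in[0,1]$ are the singular values of the cross-covariance of the two bases. Hence
$$\det A^{\{i,j\}}=\prod_l(1-s_l^2)\le2\lambda_{\min}(A^{\{i,j\}}).$$
The assumptions of CCGP therefore give $\rho_n=O(n^{\vartheta-\xi})$.

### 3.2 Main results

We begin with Step 1.

**Theorem 1.** *Under $(\mathbf H_b)$, if $\rho_n\to0$, then $\hat\lambda_n/\lambda_n\to1$ in probability and*
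$$\max_j\|\hat\phi_j-\phi_j\|=O_P(\sqrt{\rho_n}).$$

In the scale of CCGP this rate is $n^{(\vartheta-\xi)/2}$, in place of their $n^{\vartheta-\xi/2}$.

**Theorem 2 (Convergence of the $\mathbb L_2$-boosting).** *Assume $(\mathbf H_b)$, $(\mathbf H_\varepsilon)$, $(\mathbf H_s)$ and $(\mathbf H_\gamma)$, and fix $0<\mu<2-\Gamma$.*

*(i) If $k_n\ge B_n^2$ and $k_n\rho_n\to0$, then*
$$\|G_{k_n}-f\|^2=O_P\Big(a_n^2+(B_n^2/k_n)^{\mu/(2+\mu)}+k_n\bar\rho_n\Big).$$

*(ii) If $B_n^2\bar\rho_n\to0$, then*
$$\|G_{\hat k}-f\|^2=O_P(r_n),\qquad r_n=a_n^2+(B_n^2\bar\rho_n)^{\mu/(2+2\mu)}.$$

*(iii) Under the conditions of (i), $G^{\rm med}_{k_n}$ satisfies the bound of (i) with $\rho_n$ in place of $\bar\rho_n$.*

Taking $B_n$ bounded and $k_n\asymp\log n$ in (i) extends the theorem of CCGP to every $\vartheta<\xi$. When $B_n$, $L$ and $1/\lambda_n$ are bounded and $a_n=0$, part (ii) bounds the norm by $(\log p/n)^{\mu/(4+4\mu)}$, up to a logarithm. This exponent can be taken above $1/8$ whenever $\Gamma<1$.

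*Sketch of Proof of Theorem 2.* CCGP compare the algorithm with a population version, and their bound on the discrepancy grows like $(5/2)^k$. We stay in the empirical norm, where each iteration adds at most $O_P(\rho_n)$ to the squared error, and where $G_k$ has coefficients of $\ell_1$ norm $O_P(\sqrt k)$. We return to the population norm only once, at the end, by a one-sided comparison of the two norms. ∎

We now turn to necessity. Let $d=2$, $p\ge6$, $B\ge1$ and $0<\lambda\le1/8$. Denote by $\mathcal M(p,L,\lambda,B)$ the class of models in which:

- $\mathbf X$ has a density and $|\psi^i_l|\le2$;
- $\lambda_{\min}(A^u)\ge\lambda$ for every pair $u$;
- $f=\sum_j\beta_j\phi_j$, with $\|\beta\|_1\le B$ and $\|f\|\le1$.

**Theorem 3 (Lower bound).** *There is an absolute constant $c_*>0$ with the following property. For every $n$, every noise law, including $\varepsilon=0$, and every estimator $\hat f$, even one that knows $P_{\mathbf X}$,*
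$$\sup_{\mathcal M(p,L,\lambda,B)}\mathbb P\Big(\|\hat f-f\|^2\ge c_*\min\Big\{1,\frac{B^2L\log p}{n\lambda}\Big\}\Big)\ge1-\lfloor p/3\rfloor^{-1/2}.$$
*With $L$ replaced by $1$ in the ratio, the bound holds over the models of this class that also satisfy $\det A^u\ge\lambda$ for every pair $u$.*

In the construction, two nearly collinear inputs produce an interaction atom of height about $\sqrt{L/\lambda}$ on a rare event. One main effect cancels this atom everywhere else. When the event has probability a small multiple of $(\log p)/n$, it is observed too seldom to reveal which inputs are active.

**Corollary 1 (The threshold).** *Let $d=2$, $p_n\ge6$ and $\gamma<1/2$, and assume $(\mathbf H_\varepsilon)$.*

*(a) Suppose that $\log L_n=O(\log p_n)$. An estimator that is consistent uniformly over $\mathcal M(p_n,L_n,\underline\lambda_n,B_n)$ exists if and only if*
$$\frac{B_n^2L_n\log p_n}{n\underline\lambda_n}\longrightarrow0.\tag{3.1}$$
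*Under (3.1), $G_{\hat k}$ is such an estimator if $B_n$ is bounded, and also if the ratio is $o(1/\log n)$.*

*(b) Let $L$ be fixed, $\log p_n\asymp n^{1-\xi}$ and $B_n=n^\alpha$, and replace the eigenvalue condition by $\det A^u\ge n^{-\vartheta}/8$, where $\alpha,\vartheta\ge0$. If $2\alpha+\vartheta<\xi$, then $G_{\hat k}$ is uniformly consistent at a polynomial rate. If $2\alpha+\vartheta\ge\xi$, no estimator is uniformly consistent.*

*Proof.* Theorem 3 gives both negative statements. Theorem 2 applies to every sequence of models, so its conclusions are uniform. For sufficiency in (a), use part (iii) with $k_n=\lceil B_n\rho_n^{-1/2}\rceil$, computing $\rho_n$ from $\underline\lambda_n$. The claims about $G_{\hat k}$ follow from part (ii), (2.1) and Remark 1. ∎

## 4. Applications

### 4.1 Components and sensitivity indices

Passing from $f$ to its components requires an identifiability condition, as in Stone (1994) or Ferrere, Bousquet, Gamboa and Loubes (2026). Suppose that, for some $\kappa_n\ge1$,
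$$\sum_u\|h_u\|^2\le\kappa_n\Big\|\sum_uh_u\Big\|^2\quad\text{whenever }h_u\in\operatorname{Span}\{\phi^u_l\}_l.\tag{4.1}$$
Take $a_n=0$ in Theorem 2(ii). Grouping the atoms by $u$, write $f=\sum_uf_u$ and $G_{\hat k}=\sum_j\hat\beta_j\hat\phi_j=\sum_u\hat f_u$. Then
$$\sum_u\|\hat f_u-f_u\|^2=O_P(\kappa_nr_n).$$

Indeed, let $\check f_u$ be $\hat f_u$ with each $\hat\phi_j$ replaced by $\phi_j$. By Theorem 1 and (6.9) below,
$$\sum_u\|\hat f_u-\check f_u\|\le\|\hat\beta\|_1\,O_P(\sqrt{\rho_n})=O_P(\sqrt{r_n}),$$
and (4.1) applies to the functions $\check f_u-f_u$.

By hierarchical orthogonality, the generalized sensitivity index is $S_u=\langle f_u,f\rangle/V(Y)$. If $\kappa_nr_n\to0$, the quantities $\langle\hat f_u,G_{\hat k}\rangle$ thus approximate the numerators at rate $\sqrt{\kappa_nr_n}$, uniformly in $u$.

### 4.2 Unbounded bases

Assumption $(\mathbf H_b)$ excludes Hermite polynomials, and CCGP ask whether it can be relaxed. It can be dropped if the boosting acts on blocks and the loss discounts rare events.

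Let $H^L_u$ be the span of $V_u$ and the $\psi^u_l$, and assume only that these functions are square integrable. The *blockwise boosting* uses the whole sample. At each iteration it fits the residuals by least squares in every $H^L_u$, selects the fit $g$ of largest empirical norm, and adds $\gamma g$ to $G_k$. Here $0<\gamma<2$.

**Theorem 4.** *Assume $(\mathbf H_\varepsilon)$ and $\|f\|=O(1)$. Suppose that $\|f-\sum_uh_u\|\to0$ for some $h_u\in H^L_u$ with $\sum_u\|h_u\|\le B_n$, where $B_n\ge1$. If*
$$k_n/B_n^2\to\infty\qquad\text{and}\qquad k_n(L^d+\log p)/n\to0,$$
*then, whatever the law of $\mathbf X$, the blockwise boosting satisfies*
$$\int\min\{1,(G_{k_n}-f)^2\}\,dP_{\mathbf X}\xrightarrow{\ \mathbb P\ }0.$$
*If moreover $P_{\mathbf X}$ is log-concave and the $\psi^i_l$ are polynomials of bounded degree, then $\|G_{k_n}-f\|\to0$ in probability.*

The last statement covers Hermite bases and Gaussian inputs with arbitrary correlations. If instead $|f|\le T$ for a constant $T$, the first statement gives $L^2$ consistency of $G_{k_n}$ clipped to $[-T,T]$.

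## 5. Conclusions and Perspectives

For pairwise interactions, (3.1) is the exact condition for uniformly consistent estimation. When the $\ell_1$ norm is bounded, as CCGP assume, their algorithm with our stopping rule is uniformly consistent whenever any estimator is.

Three questions remain open.

- When $B_n\to\infty$, we remove the last logarithm only through a median, which is no longer a sum of low-order components.
- The lower bound is proved only for $d=2$.
- We do not claim that the rates inside the consistency region are optimal. Better exponents are known for noiseless greedy approximation (see Klusowski and Siegel, 2023).

## 6. Appendix

### 6.1 Notation and reminder

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. Constants $C$ do not depend on $n$. Put
$$\Lambda=\log(2m),\qquad K=M^{2d}\big((L+1)^d-L^d\big)/\lambda_n\ge1,$$
so that $K\Lambda/n\asymp\rho_n$.

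We use Hoeffding's lemma and the symmetrization, contraction and bounded differences inequalities (Boucheron, Lugosi and Massart, 2013). We also use the following bound, for independent uniform signs $\epsilon_i$ and vectors $v_1,\dots,v_m$:
$$\mathbb E\max_j\Big|\sum_i\epsilon_iv_{ji}\Big|\le\sqrt{2\Lambda}\,\max_j|v_j|.\tag{6.1}$$

### 6.2 Bernstein's inequality for random matrices

Theorem 1.6 of Tropp (2012) states the following. Let $Z_1,\dots,Z_N$ be independent copies of a centered $d_1\times d_2$ random matrix $Z$. Suppose that $\|Z\|_{\rm op}\le b$, and that $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ have operator norm at most $v$. Then
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|_{\rm op}\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{Nv+bx/3}\Big).$$

Consider at most $m^2$ such matrices, with $d_1,d_2\le2m$ and $b,v\le CK$. Let $N\asymp n$ and $\rho_n\to0$. For $t\ge1$, taking $x=t\sqrt{NK\Lambda}$ gives a union bound of at most $4m^3e^{-t\Lambda/C'}$. Hence
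$$\max_Z\|P_NZ\|_{\rm op}=O_P(\sqrt{\rho_n}).\tag{6.2}$$

### 6.3 Proof of Theorem 1

Only $|u|\ge2$ needs attention. The entries of $\Theta_u=(A^u)^{-1/2}\Psi_u$ form an orthonormal basis of $V_u$, and $|\Theta_u|^2\le K$. Thus $\|h\|_\infty\le\sqrt K\|h\|$ on $V_u$. It follows that
$$\|\phi^u_l\|\le M^d,\qquad\|\phi^u_l\|_\infty\le2M^d\sqrt K.$$

The centered matrix $\Theta_u\Theta_u^\top-I$ satisfies the conditions of Section 6.2 with $b=v=K$. The vector $\phi^u_l\Theta_u$ is centered, since $\phi^u_l\perp V_u$, and satisfies them with $b=2M^dK$ and $v=M^{2d}K$. Writing $\hat\Sigma_u=P_{n_1}(\Theta_u\Theta_u^\top)$, we get from (6.2)
$$\max_u\|\hat\Sigma_u-I\|_{\rm op}+\max_{u,l}|P_{n_1}(\phi^u_l\Theta_u)|=O_P(\sqrt{\rho_n}).$$

The empirical Gram matrix is $(A^u)^{1/2}\hat\Sigma_u(A^u)^{1/2}$, so $\hat\lambda_n/\lambda_n\to1$ in probability. When $\hat\Sigma_u$ is invertible, $\hat\Pi_u$ fixes $V_u$, and therefore
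$$\hat\phi^u_l-\phi^u_l=-\hat\Pi_u\phi^u_l=-\Theta_u^\top\hat\Sigma_u^{-1}P_{n_1}(\phi^u_l\Theta_u).$$
The norm of this function is $|\hat\Sigma_u^{-1}P_{n_1}(\phi^u_l\Theta_u)|$, which proves the theorem. ∎

Since $\hat\phi^u_l-\phi^u_l\in V_u$, we also have, with probability tending to one,
$$\max_j\|\hat\phi_j\|\le2M^d,\qquad\max_j\|\hat\phi_j\|_\infty\le3M^d\sqrt K.\tag{6.3}$$

### 6.4 Proof of Theorem 2

We need three lemmas. The first is deterministic. It adapts to noisy data the potential argument of DeVore and Temlyakov (1996), in the form with shrinkage given by Temlyakov (2011, Chapter 6).

**Lemma 1.** *Run Step 2 in a Euclidean space, with target $y$ and a compact dictionary $\mathcal D$ on which $\gamma\|\varphi\|^2\le s$. Let $0<\mu<2-s$ and $R,B>0$. Let $h$ be a combination of atoms whose coefficients have $\ell_1$ norm at most $B$, and let $F$ satisfy*
$$\|F\|\le R,\qquad\|F-h\|\le a,\qquad\max_{\varphi\in\mathcal D}|\langle y-F,\varphi\rangle|\le\delta.$$
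*Put $e_k=\|F-G_k\|^2$ and $b_k=B+\gamma\sum_{t<k}c_t$. There is a constant $C=C(\gamma,s,\mu)$ such that:*

*(a) For every $k\ge1$,*
$$e_k\le C\big\{a^2+R^{4/(2+\mu)}(B^2/k)^{\mu/(2+\mu)}+k\delta^2\big\},\qquad b_k^2\le C\big\{B^2+k(R^2+k\delta^2)\big\}.$$

*(b) If $\tau>C\delta$ and $\hat k=\min\{k:c_k\le\tau\}$, then*
$$\max\{e_{\hat k},(\hat k-1)\tau^2\}\le C\big\{a^2+R^{2/(1+\mu)}(B\tau)^{\mu/(1+\mu)}\big\}.$$

*Proof.* Expanding the square gives
$$e_{t+1}\le e_t-\gamma(2-s)c_t^2+2\gamma c_t\delta.\tag{6.4}$$
Writing $F-G_t=(F-h)+(h-G_t)$ gives
$$e_t\le a\sqrt{e_t}+(c_t+\delta)b_t.\tag{6.5}$$
Choose $\eta\in(0,1/2)$ with $(2-s-2\eta)(1-\eta)/(1+\eta)\ge\mu$. For a level $\omega>0$, set
$$\bar b=B(R^2/\omega)^{1/\mu},\qquad\theta=\omega/(4\bar b),\qquad t_0=\inf\{t:e_t\le\omega\}.$$

Suppose that $\omega\ge a^2/\eta^2$ and $\theta\ge\delta/\eta$. We claim that every $t<t_0$ satisfies
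$$e_tb_t^\mu\le R^2B^\mu,\qquad b_t\le\bar b,\qquad c_t>\theta.$$
The first inequality holds at $t=0$. If it holds at some $t<t_0$, then $e_t>\omega$ gives $b_t\le\bar b$. By (6.5),
$$c_t+\delta\ge(1-\eta)e_t/b_t>2\theta,$$
so $c_t>\theta\ge\delta/\eta$ and $(1+\eta)c_t\ge(1-\eta)e_t/b_t$. With $x=\gamma c_t/b_t$, (6.4) now yields
$$e_{t+1}\le e_t-\gamma(2-s-2\eta)c_t^2\le e_t(1-\mu x),\qquad b_{t+1}=b_t(1+x).$$
Hence $e_{t+1}b_{t+1}^\mu\le e_tb_t^\mu$, and the claim follows by induction. In particular $\gamma t\theta<b_t\le\bar b$ for $t<t_0$, that is,
$$t<\frac{4\bar b^2}{\gamma\omega}=\frac{\omega}{4\gamma\theta^2}\qquad\text{for all }t<t_0.\tag{6.6}$$

For (a), take
$$\omega=\eta^{-2}(a^2+4\gamma k\delta^2)+R^{4/(2+\mu)}\big(4B^2/(\gamma k)\big)^{\mu/(2+\mu)}.$$
The last term ensures that $4\bar b^2/(\gamma\omega)\le k$. Thus $\theta^2\ge\omega/(4\gamma k)\ge\delta^2/\eta^2$, and (6.6) gives $t_0\le k$. Moreover, (6.4) always implies
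$$e_{t+1}\le e_t-\tfrac12\gamma(2-s)c_t^2+2\gamma\delta^2/(2-s).$$
Summing from $t_0$ bounds $e_k$. Summing from $0$ gives $\sum_{t<k}c_t^2\le C(R^2+k\delta^2)$, and the Cauchy–Schwarz inequality bounds $b_k$.

For (b), let $\tau\ge\delta/\eta$ and take $\omega=a^2/\eta^2+R^{2/(1+\mu)}(4B\tau)^{\mu/(1+\mu)}$. Then $\theta\ge\tau$, so $t_0\le\hat k$ and $t_0\le1+\omega/(4\gamma\tau^2)$. For $t<\hat k$, (6.4) gives $e_{t+1}\le e_t-\gamma\mu\tau^2$. Therefore $\hat k-t_0\le\omega/(\gamma\mu\tau^2)$ and $e_{\hat k}\le\omega$. ∎

In the next two lemmas, $\mathcal C$ is the convex hull of $\pm\varphi_1,\dots,\pm\varphi_m$, for fixed functions bounded by $1$.

Lemma 2 rests on a relative entropy descent. Such descents were used for covering numbers by Zhang (2002), and for restricted isometry bounds with a single extra logarithm by Burstein, Iosevich and Krause (2026). We prove the one-sided form that we need, for an arbitrary dictionary.

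**Lemma 2.** *If $N\ge2\Lambda$, then, with an absolute constant $C$,*
$$\mathbb E\sup_{g\in\mathcal C}\big(\|g\|^2-144\|g\|_N^2\big)\le C\frac\Lambda N\log\frac N\Lambda.$$

*Proof.* By Jensen's inequality, we may replace $\|g\|^2$ by $P_N'g^2$, computed on an independent sample. We fix the $2N$ points $x_i$ and assign the two members of each pair at random to the two samples. List the $2m$ signed atoms as $\varphi_j$. For $z\in\mathbb R^{2N}$, define probability weights and a function by
$$w_j(z)\propto\exp\Big(\sum_iz_i\varphi_j(x_i)\Big),\qquad g_z=\sum_jw_j(z)\varphi_j.$$

*Approximation.* Let $g=\sum_jw_j^*\varphi_j\in\mathcal C$. The relative entropy $\mathrm{KL}(w^*\|w(z))$ is nonnegative, and is at most $\Lambda$ at $z=0$. By Hoeffding's lemma, adding $t$ to $z_i$ changes it by
$$-tg(x_i)+\log\sum_jw_j(z)e^{t\varphi_j(x_i)}\le-t(g-g_z)(x_i)+t^2/2.$$

Start from $z=0$ and run successive stages $r=1,2,\dots$. During stage $r$, as long as $|(g-g_z)(x_i)|>2^{-r}$ for some $i$, add $\pm2^{-r}$ to $z_i$, with the sign of this difference. Each update lowers the entropy by at least $4^{-r}/2$. The numbers $T_r$ of updates therefore satisfy $\sum_r4^{-r}T_r\le2\Lambda$.

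At the end of stage $r$ we have $z=2^{-r}\nu_r$, with $\nu_r\in\mathbb Z^{2N}$ and $\|\nu_r\|_1\le\sum_{r'\le r}2^{r-r'}T_{r'}$. Hence
$$\sum_r4^{-r}\|\nu_r\|_1\le4\Lambda.$$

Put $h_{r,\nu}=\mathbf 1\{|g_{2^{-r}\nu}|>2\cdot2^{-r}\}$. On the $2N$ points,
$$\mathbf 1\{|g|>3\cdot2^{-r}\}\le h_{r,\nu_r}\le\mathbf 1\{|g|>2^{-r}\}.$$
So $H=\sum_r4^{-r}h_{r,\nu_r}$ satisfies $g^2/36\le H\le4g^2/3$ there.

*Deviation.* For any indicator $h$, we have $\mathbb E\exp\{\frac N2(P_N'-3P_N)h\}\le1$ under the random assignment. Indeed, each pair contributes a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$.

Let $q=\Lambda/N\le1/2$ and $Q(\nu)=\big(\frac{1-q}{1+q}\big)^{2N}q^{\|\nu\|_1}$. This is a probability on $\mathbb Z^{2N}$, and $-\log Q(\nu)\le5\Lambda+\|\nu\|_1\log(N/\Lambda)$. The variable
$$Z=\sum_{r,\nu}2^{-r}Q(\nu)\exp\big\{\tfrac N2(P_N'-3P_N)h_{r,\nu}\big\}$$
does not depend on $g$, and $\mathbb EZ\le1$. Bounding each term by the sum gives
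$$(P_N'-3P_N)h_{r,\nu}\le\frac2N\big\{Z+r-\log Q(\nu)\big\}.$$
Consequently, for every $g\in\mathcal C$,
$$P_N'g^2-144P_Ng^2\le36(P_N'-3P_N)H\le\frac{72}N\Big\{Z+1+2\Lambda+4\Lambda\log\frac N\Lambda\Big\}.$$
Taking expectations proves the lemma. ∎

The use of three independent runs to remove a logarithm comes from Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy (2024). Høgsgaard, Larsen and Zou (2026) apply it to medians in regression.

**Lemma 3.** *Let $g$ be computed from an $N$-sample, with $g\in b\,\mathcal C$ and $\|g\|_N\le t$ almost surely. For independent copies $g_1,g_2,g_3$ of $g$,*
$$\mathbb E\|\operatorname{med}(g_1,g_2,g_3)\|^2\le3\big(t+2b\sqrt{2\Lambda/N}\big)^2.$$

*Proof.* The function $h(x)=\mathbb E|g(x)|$ is deterministic. Since $\operatorname{med}(y_1,y_2,y_3)^2\le\sum_{i<j}|y_iy_j|$, the left side is at most $3\|h\|^2$. Symmetrization, contraction and (6.1) give
$$\|h\|^2=\mathbb E\langle h,|g|\rangle\le\mathbb E\langle h,|g|\rangle_N+\mathbb E\sup_{g'\in b\mathcal C}\big(\langle h,|g'|\rangle-\langle h,|g'|\rangle_N\big)\le\big(t+2b\sqrt{2\Lambda/N}\big)\|h\|.$$
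This bounds $\|h\|$ as required. ∎

**End of the proof.** In all three parts, $\rho_n\to0$. We condition on $\mathcal O_1$ and work on the event (6.3).

The products $\hat\phi_j\hat\phi_{j'}$ are bounded by $CK$ and have variance at most $CK$. By (6.2),
$$\max_{j,j'}|\langle\hat\phi_j,\hat\phi_{j'}\rangle_{n_2}-\langle\hat\phi_j,\hat\phi_{j'}\rangle|=O_P(\sqrt{\rho_n}).\tag{6.7}$$
Apply Lemma 2 to the atoms $\hat\phi_j/(3M^d\sqrt K)$, and keep the better of that bound and (6.7). Simultaneously for all $g=\sum_jv_j\hat\phi_j$, we obtain
$$\|g\|^2\le144\|g\|_{n_2}^2+\|v\|_1^2\,O_P(\bar\rho_n).\tag{6.8}$$

We apply Lemma 1 on $\mathcal O_2$, with $F=f$, $h=\bar f:=\sum_j\beta_j\hat\phi_j$ and $B=B_n$. Its parameters are controlled as follows.

- Fix $s\in(\Gamma,2-\mu)$. By Theorem 1 and (6.7), $\gamma\max_j\|\hat\phi_j\|^2_{n_2}\le s$ with probability tending to one.
- By Markov's inequality, $R=1+\|f\|_{n_2}=O_P(1)$.
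- By Theorem 1, $\|f-\bar f\|^2=O_P(a_n^2+B_n^2\rho_n)$. The conditional Markov inequality gives the same bound for $a^2=\|f-\bar f\|^2_{n_2}$.
- Let $\delta=\max_j|\langle\varepsilon,\hat\phi_j\rangle_{n_2}|$. Symmetrization, (6.1) and (6.3) give $\mathbb E[\delta\mid\mathcal O_1]\le6M^d\sigma\sqrt{2K\Lambda/n_2}$. Hence $\delta^2=O_P(\rho_n)$.

*Assertion (i).* Put $r_n'=a_n^2+(B_n^2/k_n)^{\mu/(2+\mu)}+k_n\rho_n$. Lemma 1(a) gives
$$\|G_{k_n}-\bar f\|_{n_2}^2=O_P(r_n'),\qquad b_{k_n}^2=O_P(k_n).$$
The coefficients of $G_{k_n}-\bar f$ have $\ell_1$ norm at most $b_{k_n}$. We conclude by (6.8) and the bound on $\|f-\bar f\|$.

*Assertion (ii).* By Theorem 1, $\tau_n^2/\bar\rho_n\to1$ in probability, so $\delta/\tau_n\to0$ in probability. Since $\bar\rho_n\le B_n^2\bar\rho_n\le r_n$ for large $n$, Lemma 1(b) gives
$$\|G_{\hat k}-\bar f\|^2_{n_2}+\hat k\bar\rho_n=O_P(r_n).$$
In particular $\hat k\delta^2=o_P(1)$. Lemma 1(a), or $b_0=B_n$ when $\hat k=0$, then yields
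$$\|\hat\beta\|_1^2\,\bar\rho_n\le b_{\hat k}^2\,\bar\rho_n=O_P(r_n).\tag{6.9}$$
We conclude again by (6.8).

*Assertion (iii).* The two bounds displayed in the proof of (i) hold for each of the three runs. Given $\eta>0$, choose $C$ such that, for large $n$ and with probability at least $1-\eta$, each run satisfies $\|G_{k_n}-\bar f\|_N^2\le Cr_n'$ on its own sample and $b_{k_n}^2\le Ck_n$.

Replace $G_{k_n}-\bar f$ by zero for any run that violates these bounds. Given $\mathcal O_1$, the three resulting functions are independent and identically distributed. By Lemma 3, their median has expected squared norm $O(r_n'+k_nK\Lambda/n)=O(r_n')$. This median equals $G^{\rm med}_{k_n}-\bar f$ when no replacement occurs, and $\eta$ is arbitrary. ∎

### 6.5 Proof of Theorem 3

Let $L_0=4^r\le L$ with $r\ge0$, and set
$$J=\lfloor p/3\rfloor,\qquad\pi=\min\Big\{\frac\lambda{L_0},\frac{\log J}{30n}\Big\},\qquad c=\sqrt{1-\lambda}.$$
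We arrange the inputs in $J$ triples and first construct the values $Z^i_l$ of the basis functions. A *sign* means a uniform variable on $\{-1,1\}$.

**Variables shared by all triples.** Let $\chi$ be a uniformly chosen row of the Sylvester–Hadamard matrix of order $L_0$. Then $\chi_1=1$, $\mathbb E\chi_l\chi_{l'}=\delta_{ll'}$, and $\chi=(1,\dots,1)$ with probability $1/L_0$. Using additional randomness, choose an event $\Omega\subset\{\chi=(1,\dots,1)\}$ of probability $\pi$. Put $\zeta=1-2\cdot\mathbf 1_\Omega$.

**Variables of one triple.** The following variables are drawn independently for each triple, and independently of the shared ones. Let $H_4$ be the $4\times4$ matrix with diagonal entries $-1$ and all other entries $1$. Then $H_4^{\otimes r}$ is a symmetric Hadamard matrix whose rows sum to $\sqrt{L_0}$. Take a uniformly chosen row $(R_l)$ of it and independent signs $S,W,W'$. Set
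$$W_l=WR_l,\qquad U=S\sqrt{1+(W+W')/4}.$$
The $W_l$ are orthonormal signs, and
$$\sum_lW_l=\sqrt{L_0}\,W,\qquad\mathbb EU^2=1,\qquad\mathbb E[U^2W_l]=\frac1{4\sqrt{L_0}}.\tag{6.10}$$
Every expression that is odd in $S$ has mean zero.

**The first two inputs.** For $l\le L_0$, define
$$Z^1_l=c\chi_lU+\sqrt\lambda\,W_l,\qquad Z^2_l=c\zeta\chi_lU-\sqrt\lambda\,W_l.$$
Each family is centered, orthonormal and bounded by $2$. We define $Z^3_1$ below. Every other $Z^i_l$ with $l\le L$, including those of the leftover inputs, is a fresh independent sign.

**The interaction atom.** We project
$$T=Z^1_1Z^2_1=c^2\zeta U^2-\lambda-2c\sqrt\lambda\,UW_1\mathbf 1_\Omega$$
onto $V_{\{1,2\}}$. The fresh signs play no role. The half-sums $(Z^1_l+Z^2_l)/2=c\chi_lU\mathbf 1_{\Omega^c}$ are orthogonal to $1$, to $T$ and to the half-differences
$$\Delta_l=(Z^1_l-Z^2_l)/2=cU\mathbf 1_\Omega+\sqrt\lambda\,W_l.$$
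The $\Delta_l$ are centered, and by (6.10),
$$\langle\Delta_l,\Delta_{l'}\rangle=\lambda\delta_{ll'}+c^2\pi,\qquad\langle T,\Delta_l\rangle=\frac{c^2\sqrt\lambda\,(1-4\pi)}{4\sqrt{L_0}}.$$
The projection of $T-\mathbb ET$ is thus a multiple of $\sum_l\Delta_l$, namely
$$t\big(W+c\sqrt{L_0/\lambda}\;U\mathbf 1_\Omega\big),\qquad t=\frac{c^2(1-4\pi)}{4(1+c^2\pi L_0/\lambda)}.$$
Since $\pi L_0\le\lambda\le1/8$, we have $1/20\le t\le c^2/4$. Subtracting the projection gives
$$\phi^{\{1,2\}}_{(1,1)}=2\pi c^2+\Big[\Big(\frac{c^2}4-t\Big)W+\frac{c^2}4W'\Big]-\Xi\,\mathbf 1_\Omega,\tag{6.11}$$
where
$$\Xi=2c^2U^2+cU\big(t\sqrt{L_0/\lambda}+2\sqrt\lambda\,W_1\big).$$

**The third input.** Let $v\in[1/5,1/2]$ be the norm of the bracket in (6.11). Define $Z^3_1$ as this bracket divided by $v$. It is centered, of norm one, and bounded by $\sqrt2$.

**The law of $\mathbf X$.** Each vector $Z^i=(Z^i_l)_{l\le L}$ takes finitely many values. Cut $[0,1]$ into intervals whose lengths are their probabilities. Given all the preceding variables, draw the $X_i$ independently, each uniformly in the interval attached to $Z^i$. Then $\mathbf X$ has a density with uniform marginals, and $Z^i_l=\psi^i_l(X_i)$ for orthonormal step functions bounded by $2$.

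**The Gram matrices.** There are three kinds of pairs.

- Inputs that are not in a common triple have Gram matrix $I$. Given the shared variables, their basis functions are independent and centered.
- For the pair $\{1,2\}$ and $l,l'\le L_0$, we have $\mathbb EZ^1_lZ^2_{l'}=(1-2\lambda)\delta_{ll'}-2c^2\pi$. This matrix has its spectrum in $[0,1-2\lambda]$, so $\lambda_{\min}(A^{\{1,2\}})\ge2\lambda$.
- For the pairs $\{1,3\}$ and $\{2,3\}$, the cross-covariance has rank at most one, and norm at most $\sqrt\lambda$ by Bessel's inequality. The smallest eigenvalue is at least $1-\sqrt\lambda\ge\lambda$.

When $L_0=1$, every cross-covariance has rank at most one. The formula of Remark 1 then shows that every determinant is at least $\lambda$.

**The regression functions.** For the $j$th triple, (6.11) gives
$$F_j:=\phi^{\{1,2\}}_{(1,1)}-v\,\phi^{\{3\}}_1=2\pi c^2-\Xi_j\mathbf 1_\Omega.$$
The $\Xi_j$ are independent copies of $\Xi$, and are independent of $\Omega$. The variable $\Xi$ is a function of $(S,W,W',W_1)$, so it takes at most $16$ values.

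Since $U^2\le3/2$, $t\le1/4$ and $\lambda\le1/8$, we have $|\Xi|\le2\sqrt{L_0/\lambda}$. Keeping only the part of $\Xi$ that is odd in $S$, and using (6.10),
$$V(\Xi)\ge c^2\,\mathbb E\big[U^2(t\sqrt{L_0/\lambda}+2\sqrt\lambda\,W_1)^2\big]\ge\frac{c^2t^2L_0}\lambda\ge\frac{L_0}{500\lambda}.$$
As $F_j$ is centered, it follows that, for $j\ne j'$,
$$\|F_j\|^2\le\frac{4\pi L_0}\lambda,\qquad\|F_j-F_{j'}\|^2=2\pi V(\Xi)\ge\frac{\pi L_0}{250\lambda}.$$

Put $f_j=\frac12\min\{B,\sqrt{\lambda/(\pi L_0)}\}\,F_j$. Then $\|f_j\|\le1$, and the two coefficients of $f_j$ have $\ell_1$ norm at most $B$. All $J$ models therefore belong to $\mathcal M(p,L,\lambda,B)$. Since $B\ge1$,
$$\|f_j-f_{j'}\|^2\ge D^2:=\frac1{1000}\min\Big\{1,\frac{B^2L_0\log J}{30\,n\lambda}\Big\}.$$

**Counting.** Generate the $J$ experiments with the same inputs, the same noise and the same randomization of the estimator. Let $n_\Omega$ be the number of observations for which $\Omega$ occurs.

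The $f_j$ coincide outside $\Omega$, and on $\Omega$ they take their values in a common set of at most $16$ numbers. As $j$ varies, the data therefore take at most $16^{n_\Omega}$ values. Each value of $\hat f$ satisfies $\|\hat f-f_j\|<D/2$ for at most one $j$. Hence
$$\frac1J\sum_{j=1}^J\mathbb P_j\big(\|\hat f-f_j\|<D/2\big)\le\frac{\mathbb E\,16^{n_\Omega}}J=\frac{(1+15\pi)^n}J\le J^{-1/2}.$$

Finally, $\log J\ge\frac13\log p$. Choosing $L_0>L/4$ proves the first statement, and choosing $L_0=1$ proves the second. ∎

**Remark 2.** By (6.11), the interaction atom has norm at least $v\sqrt{1-\pi}\ge1/6$, and its norm is at most $2$. The lower bound is thus not an effect of the normalization of the two atoms used.

### 6.6 Proof of Theorem 4

Choose $T_n\to\infty$ such that $T_n^2k_n(L^d+\log p)/n\to0$. Write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon'$ is the centered version of $\varepsilon\mathbf 1\{|\varepsilon|\le T_n\}$. Then $\|\varepsilon''\|_n=o_P(1)$.

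On the sample, the blockwise boosting is Step 2 for the dictionary $\mathcal D$ formed by the empirical unit balls of the $H^L_u$. There are at most $p^d$ balls, and each has a $1/2$-net of cardinality at most $5^{(L+1)^d}$. Hoeffding's inequality, conditionally on the inputs, gives
$$\delta^2:=\max_{\varphi\in\mathcal D}\langle\varepsilon',\varphi\rangle_n^2=O_P\big(T_n^2(L^d+\log p)/n\big).$$

Apply Lemma 1(a) with $s=\gamma$, $F=f+\varepsilon''$, $h=\sum_uh_u$ and $B=1+\sum_u\|h_u\|_n=O_P(B_n)$. Here $R=O_P(1)$, $a=o_P(1)$ and $k_n\delta^2=o_P(1)$. We obtain $\|G_{k_n}-f\|_n=o_P(1)$.

We pass to $P_{\mathbf X}$ by a dimension argument, in the spirit of Barron, Cohen, Dahmen and DeVore (2008). The function $G_{k_n}$ lies in one of at most $p^{dk_n}$ fixed linear spaces of dimension at most $q=k_n(L+1)^d$. Fix $t>0$. As $g$ ranges over one such space, the sets $\{g-f>t\}$ form a class of VC dimension at most $q$, and so do the sets $\{g-f<-t\}$ (Dudley, 1978).

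For a class of VC dimension at most $q$, the expected uniform deviation between $P_n$ and $P_{\mathbf X}$ is at most $C\sqrt{q/n}$ (Boucheron, Lugosi and Massart, 2013, Chapter 13). The bounded differences inequality and a union bound over the spaces yield
$$P_{\mathbf X}(|G_{k_n}-f|>t)\le t^{-2}\|G_{k_n}-f\|_n^2+O_P\Big(\sqrt{k_n(L^d+\log p)/n}\Big)=o_P(1).$$
Since $t$ is arbitrary, the first statement follows.

For the second, we use the inequality of Carbery and Wright (2001): under a log-concave law, a polynomial $g$ of degree at most $r$ with $\|g\|>0$ satisfies
$$P_{\mathbf X}(|g|\le t\|g\|)\le Cr\,t^{1/r},$$
with $C$ absolute. The polynomial $g=G_{k_n}-h$ has bounded degree, so $P_{\mathbf X}(|g|\ge t_0\|g\|)\ge1/2$ for a constant $t_0>0$. By the first statement and $\|f-h\|\to0$, we also have $P_{\mathbf X}(|g|>t)=o_P(1)$ for every $t>0$. Hence $\|g\|=o_P(1)$, and so $\|G_{k_n}-f\|=o_P(1)$. ∎
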